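# The Approximation Threshold of Globalized Robust Optimization for Systems of Uncertain Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A globalized robust counterpart (GRC) tolerates violation of an uncertain inequality up to a weight times a distance measure. For a system of inequalities, adding the weights of separate GRCs can overestimate the weight needed for the total violation by a factor polynomial in the number of constraints. We determine how much of this loss can be avoided. We consider Lipschitz constraints that hold strictly at the nominal parameter, unrestricted perturbations, and distance measures $\alpha(r)$ that are convex in the Euclidean distance $r$ to the nominal parameter and concave in $r^2$. We bound each violation by its own quadratic function. For every family of such constraints and every such $\alpha$, we prove that improving on the worst-case factor of this bound is NP-hard. For linear constraints and $\alpha(r)=r^p$, $1\le p<2$, the factor is exactly $2^{-p/2}\Gamma(1-p/2)$, and for rational $p$ every larger factor is attainable in polynomial time. For norm constraints and the same distance measures, the factor is of order $D^p/(2-p)$, where $D$ is the cotype 2 constant of the norm. For convex constraints, an inner uncertainty set can be included after shrinking it slightly.

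**Keywords:** robust optimization, globalized robust counterpart, semidefinite optimization, hardness of approximation

## 1 Introduction

In robust optimization, a solution is protected against all parameter values in a prescribed set. The globalized robust counterpart (GRC) of Ben-Tal et al. (2006) also says what happens elsewhere: a constraint may be violated, in proportion to the distance from that set.

Ben-Tal et al. (2015) extended the GRC to nonlinear distance measures and to constraints that are concave in the uncertain parameter. For systems whose robust counterpart is infeasible, they give each constraint its own GRC and minimize the sum of the weights. In their experiments, a quadratic distance measure with a very small inner set performs particularly well.

Their approach lets every constraint face a different worst case, whereas the decision maker faces one parameter value. The sum of the weights can therefore be a poor measure of the total violation. One would prefer to impose a GRC on the total violation itself. This function is not concave, even for linear constraints, so the known reformulations do not apply.

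In this paper we ask how accurately this joint GRC can be handled, and how the answer depends on the distance measure. We assume that the constraints are Lipschitz in the uncertain parameter and hold strictly at its nominal value. In the basic model, the outer set is the whole space and the distance measure is $\alpha(r)$, where $r$ is the Euclidean distance to the nominal value. The function $\alpha$ is convex in $r$ and concave in $r^2$. Our approximation gives each constraint a quadratic GRC with a matrix of weights. We obtain the following results.

- **The quadratic approximation cannot be improved.** For every family of constraints, convex or not, and every such $\alpha$, it is NP-hard to approximate the least weight within a factor below the worst-case factor of this approximation (Theorem 2).
- **For linear constraints the threshold is explicit.** If $\alpha(r)=r^p$ with $1\le p<2$, the factor is $2^{-p/2}\Gamma(1-p/2)$, whatever the numbers of constraints and parameters. For rational $p$, this is the exact threshold of polynomial-time approximation (Theorem 3 and Corollary 1).
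- **For norm constraints the factor is governed by cotype.** We determine it within a factor 40 for every norm and every such $\alpha$. For conic quadratic constraints and $\alpha(r)=r^p$, $1\le p<2$, it is bounded independently of all dimensions (Theorem 4 and Example 2).

We also show that the basic model cannot be enlarged freely. For convex constraints, any compact convex inner set can be included after shrinking it slightly. An unshrunk box with $p>1$, or a Euclidean ball as outer set, makes every constant factor NP-hard.

Bounding each term of a sum of maxima by a simple function is a known device; see Gorissen and den Hertog (2013). Minimizing a GRC weight is also the basis of robust satisficing (Long et al., 2023; Ramachandra et al., 2021). For $p=1$, our linear result reduces to the $\pi/2$ theorem of Nesterov (1998) and the matching hardness result of Briët et al. (2017). Related thresholds are known for operator norms (Bhattiprolu et al., 2019), and Bhattiprolu et al. (2021) connect quadratic maximization over convex bodies to type and cotype. These problems are homogeneous. In ours, different constraints become violated at different distances, which produces the pole at $p=2$.

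The proofs borrow several ideas. Turning relaxation gaps into hardness results is the method of Raghavendra (2008), who treats constraint satisfaction problems under the Unique Games Conjecture. A proof of that conjecture was recently announced (OpenAI, 2026), but we need only the PCP theorem. Encoding labels by unit vectors and testing them with a central limit theorem follows Guruswami et al. (2016) and Briët et al. (2017). Our tensor power argument follows Dinur and Steurer (2014). Finally, the link between the bound of Scarf (1958) and Student's distribution is known in one dimension (Müller and Stoyan, 2002; Das et al., 2021). We use it in all directions at once.

Section 2 introduces the model and Section 3 the approximation. Section 4 proves its optimality. Section 5 evaluates the factor for special constraints and treats inner and outer sets. Section 6 lists what remains open, and the Appendix proves three lemmas.

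### Notation

The norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. We write $t_+=\max\{t,0\}$. The support function of $Z$ is $\delta^*(\cdot\mid Z)$, and the partial concave conjugate of $f$ is $f_*(v,x)=\inf_\zeta\{v^T\zeta-f(\zeta,x)\}$.

A random vector is *standardized* if it has finite support, mean zero and identity covariance. The symbol $G$ denotes a standard Gaussian variable or vector. The positive random variable $R$ is independent of $G$ and satisfies
$$\Pr(R>t)=1-e^{-1/(2t^2)},\qquad t>0 .$$
Thus $1/R$ has density $we^{-w^2/2}$, and
$$\mathrm E R=\mathrm E R^{-1}=\sqrt{\pi/2},\qquad \gamma_p:=\mathrm E R^p=2^{-p/2}\Gamma(1-p/2)\quad(1\le p<2),\qquad \mathrm E R^2=\infty .$$

## 2 Globalized robust optimization methodology for systems

Consider the uncertain inequalities $f_i(\zeta,x)\le0$, $i=1,\dots,m$. Here $x$ is the decision and $\zeta\in\mathbb R^L$ is the perturbation, with nominal value $0$. We suppress $x$ when it is fixed. Throughout, each $f_i$ is Lipschitz on $\mathbb R^L$ and $f_i(0)<0$.

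Let $g_i=(f_i)_+$ be the violations and $F=\sum_i g_i$ their total. The *joint GRC* with inner set $Z_1$, outer set $Z_2$ and weight $\theta$ is
$$F(\zeta)\le\theta\min_{\zeta'\in Z_1}\alpha(\|\zeta-\zeta'\|),\qquad\forall\zeta\in Z_2. \tag{1}$$
Unless stated otherwise, $Z_1=\{0\}$ and $Z_2=\mathbb R^L$. The least weight for the system $f=(f_1,\dots,f_m)$ is then
$$\theta(f)=\sup_{\zeta\ne0}\frac{F(\zeta)}{\alpha(\|\zeta\|)} .$$

We call $\alpha:[0,\infty)\to[0,\infty)$ *admissible* if it is convex, vanishes at $0$ and nowhere else, and $u\mapsto\alpha(\sqrt u)$ is concave. The powers $r^p$ with $1\le p\le2$ are examples. For admissible $\alpha$, the ratio $\alpha(r)/r$ is nondecreasing and $\alpha(r)/r^2$ is nonincreasing. Hence
$$\min\{t,t^2\}\,\alpha(r)\le\alpha(tr)\le\max\{t,t^2\}\,\alpha(r), \tag{2}$$
which implies that $\theta(f)$ is finite. Moreover, Jensen's inequality gives
$$\mathrm E\,\alpha(\|Y\|)\le\alpha\big((\mathrm E\|Y\|^2)^{1/2}\big). \tag{3}$$

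**Example 1.** Let $f_i(\zeta)=v_i^T\zeta-s_i$ and $\alpha(r)=r^p$. Let $Z_1$ be compact and convex with $s_i>\delta^*(v_i\mid Z_1)$ for all $i$. Write $v_I$ and $s_I$ for sums over an index set $I$. The maximum of $F$ within distance $r$ of $Z_1$ is
$$\max_I\{\delta^*(v_I\mid Z_1)+r\|v_I\|-s_I\}.$$
Dividing by $r^p$ and maximizing over $r$ shows that the least weight in (1) is
$$\frac{(p-1)^{p-1}}{p^p}\max_{I\neq\emptyset}\frac{\|v_I\|^p}{(s_I-\delta^*(v_I\mid Z_1))^{p-1}}, \tag{4}$$
where $0^0=1$. For $Z_1=\{0\}$, $f_i=\zeta_i-1$ and $1\le p\le2$, the sum of the separate weights exceeds the joint weight by the factor $m^{p/2}$. □

To describe a type of constraint, let $\mathcal F$ be any family of Lipschitz functions $h:\mathbb R^k\to\mathbb R$ with $h(0)<0$, where $k$ may depend on $h$. An *$\mathcal F$-system* consists of finitely many constraints
$$f_i(\zeta)=w_i\,h_i(A_i\zeta),\qquad h_i\in\mathcal F,\quad w_i>0 .$$
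It is *rational* if all $w_i$ and $A_i$ are rational. For instance, the single function $h(y)=y-1$ generates all linear systems.

## 3 Deriving computationally tractable approximations

We bound each violation by a quadratic polynomial $q_i$, and then bound the sum of these polynomials. For $r>0$, define
$$S(r)=\inf\Big\{\tau+\lambda r^2\;\Big|\;\lambda\ge0,\ \ g_i\le q_i\ \ \forall i,\ \ \sum_iq_i\le\tau+\lambda\|\cdot\|^2\Big\}, \tag{5}$$
where the inequalities between functions hold on $\mathbb R^L$. A nonnegative quadratic has the form $\|P(\zeta-\zeta_0)\|^2+e$ with $e\ge0$. Thus $g_i\le q_i$ is a quadratic GRC with a free weight matrix, center and constant.

Since $F(\zeta)\le S(r)$ whenever $\|\zeta\|\le r$, we have
$$\theta(f)\le\Theta(f):=\sup_{r>0}\frac{S(r)}{\alpha(r)} .$$
The worst-case factor of this approximation is
$$\kappa(\mathcal F,\alpha)=\sup\Big\{\frac{\Theta(f)}{\theta(f)}\;\Big|\;f\text{ is an }\mathcal F\text{-system with }\theta(f)>0\Big\}.$$
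Our analysis rests on the following form of moment duality.

**Theorem 1.** *The value $S(r)$ is the supremum of $\sum_i\mathrm E\,g_i(\xi_i)$ over all finitely supported random vectors $\xi_1,\dots,\xi_m$ with a common mean $\mu$ and a common covariance $\Sigma$ satisfying $\|\mu\|^2+\operatorname{tr}\Sigma\le r^2$.*

*Proof.* Denote the supremum by $s$. For such random vectors and any feasible point of (5),
$$\sum_i\mathrm E g_i(\xi_i)\le\sum_i\mathrm Eq_i(\xi_i)=\sum_i\mathrm Eq_i(\xi_1)\le\tau+\lambda r^2 .$$
Hence $s\le S(r)$.

For the converse, let $W_i(\mu,\Omega)$ be the supremum of $\mathrm Eg_i(\xi)$ over finitely supported $\xi$ with $\mathrm E\xi=\mu$ and $\mathrm E\xi\xi^T=\Omega$. This function is finite on $\{\Omega\succeq\mu\mu^T\}$, and it is concave because distributions can be mixed. We have
$$s=\sup\Big\{\sum_iW_i(\mu,\Omega)\;\Big|\;\operatorname{tr}\Omega\le r^2\Big\}.$$
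For small $t>0$, the point $(0,tI)$ is interior to all the domains and to this half-space. Fenchel duality for sums (Rockafellar, 1970, Theorem 16.4) therefore gives affine functions $\ell_i\ge W_i$ with
$$\sum_i\ell_i=\tau+\lambda\operatorname{tr}\Omega,\qquad\lambda\ge0,\qquad\tau+\lambda r^2=s.$$
Evaluating at point masses shows that $q_i(\zeta)=\ell_i(\zeta,\zeta\zeta^T)$ is feasible in (5). □

Several comments on the use of (5) are in order.

- If $f_i$ is convex in $x$, the constraints in (5) are jointly convex in $x$ and the other variables. Nonnegativity of a quadratic is a linear matrix inequality (LMI), so only the conditions $f_i\le q_i$ need attention.

- If $f_i$ is concave in $\zeta$, an affine function separates it from the convex function $q_i$. As in Ben-Tal et al. (2015), the condition becomes the existence of $v_i$ and $s_i\le(f_i)_*(v_i,x)$ such that $q_i(\zeta)-v_i^T\zeta+s_i$ is nonnegative.

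- If $f_i=\|A\zeta+b\|-c^T\zeta-d$, the condition says that $q_i(\zeta)-u^T(A\zeta+b)+c^T\zeta+d\ge0$ whenever $\|u\|\le1$. By the S-lemma, this is an LMI if the data are affine in $x$.

- In an optimization problem, one can require $\tau_j+\lambda_jr_j^2\le\theta\alpha(r_j)$ on a grid $r_j=(1+\delta)^jr_0$, $0\le j\le J$, with one copy of the constraints of (5) per radius. By (2), this guarantees $F(\zeta)\le(1+\delta)^2\theta\alpha(\|\zeta\|)$ for $r_0\le\|\zeta\|\le r_J$. Every decision that yields an $\mathcal F$-system with least weight below $\theta/\kappa(\mathcal F,\alpha)$ remains feasible.

## 4 Optimality of the quadratic approximation

Theorem 1 shows what the approximation loses. Each constraint may face its own distribution, as long as the first two moments agree. The next theorem shows that, unless P = NP, no polynomial-time method has a smaller worst-case loss.

**Theorem 2.** *Let $\mathcal F$ be any family of Lipschitz functions that are negative at the origin, let $\alpha$ be admissible, and let $1\le\kappa'<\kappa(\mathcal F,\alpha)$. Then it is NP-hard to distinguish rational $\mathcal F$-systems with $\theta(f)\le1$ from those with $\theta(f)>\kappa'$. The hard systems use only finitely many members of $\mathcal F$.*

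*Proof.* After scaling, there is an $\mathcal F$-system $f_1,\dots,f_m$ on some $\mathbb R^d$ with $\theta(f)<1$ and $\Theta(f)>\kappa'$. This system stays fixed. By Theorem 1 there are $r_0$, $\mu$, $\Sigma$ and standardized vectors $X_i$ such that
$$\|\mu\|^2+\operatorname{tr}\Sigma\le r_0^2,\qquad\sum_i\mathrm E\,g_i(\mu+\Sigma^{1/2}X_i)>\kappa'\alpha(r_0). \tag{6}$$
If $\Sigma$ is singular, $X_i$ is completed by independent signs in its kernel.

Let $C$ be a constant for which Lemma A.1 holds for all $g_i$. Choose $0<\eta\le1/2$ with $\theta(f)+2mC\eta<1$. Let $K$ be a constant for which Lemma A.2 holds for this $\eta$ and all $X_i$. Finally, choose $\varepsilon>0$ with $K\varepsilon^2\le\eta^2$.

*Construction.* Given a Boolean formula, Lemma A.3 with this $\varepsilon$ provides a set $V$, a constant $n$ and a matrix $M$. The new uncertain parameter is $\zeta=(z,Z)$, where $z\in\mathbb R^d$ and $Z$ consists of matrices $Z_{v,l}\in\mathbb R^{d\times d}$ for $v\in V$ and $1\le l\le n$. Put
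$$B_{v,l}=|V|^{1/2}\sum_{v',l'}M_{(v,l),(v',l')}Z_{v',l'} .$$
Let $v$ be uniform on $V$, and let $X_{i,1},\dots,X_{i,n}$ be independent copies of $X_i$, independent of $v$. Define
$$Y_i=z+\sum_{l=1}^nB_{v,l}X_{i,l},\qquad\widehat F(\zeta)=\sum_i\mathrm E\,g_i(Y_i).$$
For each $i$ there are $O(|V|)$ outcomes, and in each outcome $Y_i$ is a linear function of $\zeta$. Hence $\widehat F$ is the total violation of an $\mathcal F$-system $\widehat f$ of polynomial size.

*Satisfiable formulas.* Let $\chi$ be the vector in Lemma A.3(a). Take $z=\mu$ and $Z_{v,l}=|V|^{-1/2}\chi_{v,l}\Sigma^{1/2}$. Then $\|\zeta\|\le r_0$ and $B_{v,l}=\chi_{v,l}\Sigma^{1/2}$, so $Y_i$ has the distribution of $\mu+\Sigma^{1/2}X_i$. By (6), $\theta(\widehat f)>\kappa'$.

*Unsatisfiable formulas.* Take any $\zeta\ne0$ and put $r=\|\zeta\|$. We apply Lemma A.3 to each of the $d^2$ matrix entries and add the results:
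$$\mathrm E_v\sum_l\|B_{v,l}\|^2\le\|Z\|^2,\qquad\mathrm E_v\max_l\|B_{v,l}\|^2\le\varepsilon^2\|Z\|^2. \tag{7}$$
Conditionally on $v$, let $Y$ be Gaussian with mean $z$ and covariance $\sum_lB_{v,l}B_{v,l}^T$. Its distribution does not depend on $i$, and $\mathrm E\|Y\|^2\le r^2$.

Apply Lemma A.2 conditionally on $v$ and then use (7). This couples each $Y_i$ with $Y$ so that
$$\mathrm E\|Y_i-Y\|^2\le(\eta^2+K\varepsilon^2)r^2\le(2\eta r)^2 .$$
Lemma A.1 and (3) now give
$$\widehat F(\zeta)\le\mathrm EF(Y)+2mC\eta\,\alpha(r)\le(\theta(f)+2mC\eta)\,\alpha(r).$$
Thus $\theta(\widehat f)<1$.

*Rational data.* In both cases the margin in the strict inequality does not depend on the formula. Replace each matrix of $\widehat f$ by a rational matrix within operator norm $\eta'$, and each weight by a rational number within relative error $\eta'$. By (2) and Lemma A.1, applied to the finitely many functions $(h_i)_+$, this changes $\widehat F(\zeta)$ by at most $C'\eta'\alpha(\|\zeta\|)$. Here $C'$ depends only on $f$ and $\alpha$. A sufficiently small constant $\eta'$ therefore preserves both inequalities, and the rounding takes polynomial time. □

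Theorem 2 also limits methods that optimize without evaluating the weight. Multiply all constraints by a scalar decision $x>0$, and maximize $x$ subject to (1) with weight 1. Suppose an algorithm attains at least the optimal objective value while satisfying (1) with weight $\kappa'$. It returns $x\ge1$ in the first case of the theorem and $x<1$ in the second, so it solves an NP-hard problem.

## 5 Thresholds for special constraints

The factors in this section are expressed through
$$c_D(\alpha)=\sup_{r>0}\frac{\mathrm E\,\alpha(DrR)}{\alpha(r)},\qquad D\ge1 .$$
For $\alpha(r)=r^p$ with $1\le p<2$, we have $c_D(\alpha)=D^p\gamma_p$. All lower bounds come from one lemma.

**Lemma 1.** *Let $f$ be an $\mathcal F$-system on $\mathbb R^d$, and let $\beta>0$ satisfy $\mathrm EF(tG)\le\beta\alpha(t)$ for all $t>0$. Then, for all $r>0$ and all standardized $X_1,\dots,X_m$,*
$$\kappa(\mathcal F,\alpha)\ge\frac{\sum_i\mathrm E\,g_i(rX_i)}{\beta\,\alpha(r)} .$$

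*Proof.* Let $U$ be $\sqrt N$ times the first $d$ rows of a uniformly random orthogonal matrix of order $N$. For $\zeta\in\mathbb R^N$, the vector $U\zeta$ is distributed as $\|\zeta\|\sqrt N\,G/\|\widetilde G\|$. Here $\widetilde G$ is standard Gaussian in $\mathbb R^N$ and $G$ consists of its first $d$ coordinates. The mean squared distance of this vector to $\|\zeta\|G$ is
$$\|\zeta\|^2\,\frac dN\,\mathrm E(\sqrt N-\|\widetilde G\|)^2\le\frac{2d}{N}\|\zeta\|^2 .$$

Fix $\eta>0$. Take $N$ large, and round $U$ to a fine finite net of the compact set $\{U\mid UU^T=NI\}$. Then $\zeta\mapsto\mathrm E_UF(U\zeta)$ is the total violation of an $\mathcal F$-system. By Lemma A.1, its least weight is at most $\beta+\eta$.

For each value of $U$ and each $i$, let
$$\xi=\frac rNU^TX_i+\frac r{\sqrt N}\,\omega ,$$
where $\omega$ consists of independent signs in an orthonormal basis of $\ker U$. This vector has mean zero and covariance $r^2I/N$, and $U\xi=rX_i$. By Theorem 1, the new system has $S(r)\ge\sum_i\mathrm Eg_i(rX_i)$. Now let $\eta\to0$. □

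### 5.1 Linear constraints

**Theorem 3.** *For linear systems and admissible $\alpha$,*
$$\frac2\pi\,c_1(\alpha)\le\kappa\le c_1(\alpha).$$
*If $\alpha(r)=r^p$ with $1\le p<2$, then $\kappa=2^{-p/2}\Gamma(1-p/2)$.*

*Proof.* Let $Y$ have mean $b$ and variance $\sigma^2$. Since $2Y_+=Y+|Y|$, we obtain Scarf's bound
$$\mathrm EY_+\le\tfrac12\big(b+\sqrt{b^2+\sigma^2}\big)=\mathrm E(b+\sigma RG)_+ . \tag{8}$$
The inequality is attained by a distribution on the points $\pm\sqrt{b^2+\sigma^2}$. To check the identity, we may take $\sigma=1$. The density of $RG$ is
$$\frac1{\sqrt{2\pi}}\int_0^\infty w^2e^{-(1+t^2)w^2/2}\,dw=\tfrac12(1+t^2)^{-3/2}.$$
Hence both sides have the same second derivative in $b$, and both vanish as $b\to-\infty$.

*Upper bound.* Take $\xi_i$, $\mu$ and $\Sigma$ as in Theorem 1. By (8), the single random vector $\mu+R\Sigma^{1/2}G$ is at least as bad for each constraint as that constraint's own $\xi_i$. Using (3) conditionally on $R$, we get
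$$\sum_i\mathrm Eg_i(\xi_i)\le\mathrm EF(\mu+R\Sigma^{1/2}G)\le\theta(f)\,\mathrm E\,\alpha\Big(\sqrt{r^2R^2+\|\mu\|^2(1-R^2)}\Big).$$

It remains to remove $\mu$. The function $\alpha$ is differentiable on $(0,\infty)$, because it is convex and $\alpha(\sqrt{\cdot})$ is concave. The tangent inequality for $\alpha(\sqrt\cdot)$ at $r^2R^2$ bounds the last integrand by
$$\alpha(rR)+\frac{\|\mu\|^2}{2r}\,\alpha'(rR)\,(R^{-1}-R)\;\le\;\alpha(rR)+\frac{\|\mu\|^2}{2r}\,\alpha'(r)\,(R^{-1}-R),$$
where we used that $\alpha'$ is nondecreasing. Since $\mathrm ER^{-1}=\mathrm ER$, it follows that $S(r)\le\theta(f)\,\mathrm E\alpha(rR)$.

*Lower bound.* The function $y\mapsto\alpha(y_+)$ is the increasing limit of functions
$$\psi_k(y)=\sum_iw_i(y-s_i)_+,\qquad w_i,s_i>0, \tag{9}$$
each with finitely many terms. To obtain them, take maxima of $0$ and finitely many slightly lowered tangents. Each $\psi_k$ is the total violation of a linear system on $\mathbb R$, and
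$$\mathrm E\psi_k(tG)\le\tfrac12\mathrm E\alpha(t|G|)\le\beta\alpha(t).$$
By (3) we may take $\beta=1/2$. For $\alpha(r)=r^p$ we may take $\beta=\frac12\mathrm E|G|^p$.

For each term of (9), choose a standardized $X_i$ such that $rX_i-s_i$ attains (8). Lemma 1 gives $\kappa\ge\mathrm E\psi_k(rRG)/(\beta\alpha(r))$. Monotone convergence yields
$$\kappa\ge\frac{\mathrm E\,\alpha(rR|G|)}{2\beta\,\alpha(r)} .$$
For $\alpha(r)=r^p$ this equals $\mathrm ER^p$. In general, Jensen's inequality and (2) give
$$\mathrm E\alpha(rR|G|)\ge\mathrm E\alpha\big(rR\sqrt{2/\pi}\big)\ge\tfrac2\pi\mathrm E\alpha(rR),$$
which completes the proof. □

**Corollary 1.** *Fix a rational $p\in[1,2)$ and let $\alpha(r)=r^p$. For rational linear systems, $\theta(f)$ can be approximated in polynomial time within every fixed factor above $\gamma_p$. Every fixed factor below $\gamma_p$ is NP-hard.*

*Proof.* Hardness follows from Theorems 2 and 3.

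For the algorithm, discard the constraints with $v_i=0$ and let $\varphi(r)=\max_{\|\zeta\|\le r}F(\zeta)$. Choose a rational grid $r_j=(1+\delta)^jr_0$, $0\le j\le J$, of polynomial size, with
$$0<r_0\le\min_i\frac{s_i}{\|v_i\|},\qquad r_J\ge\Big(1+\frac1\delta\Big)\frac{\sum_is_i}{\max_i\|v_i\|}.$$
The function $\varphi$ is nondecreasing and vanishes on $[0,r_0]$. With $a=\max_I\|v_I\|$, it satisfies $ra-\sum_is_i\le\varphi(r)\le ra$. Hence $\varphi(r)/r^p\le(1+\delta)\varphi(r_J)/r_J^p$ for $r\ge r_J$. It follows that
$$\theta(f)\le(1+\delta)^2\max_j\frac{S(r_j)}{r_j^p}\le(1+\delta)^2\gamma_p\,\theta(f).$$

For given $\mu$ and $\Sigma$, bound (8) for $f_i(\xi)$ is attained by some $\xi=\mu+\Sigma^{1/2}X$. Indeed, give $X$ the extremal two-point distribution in the direction $\Sigma^{1/2}v_i$ and independent signs in the orthogonal directions. By Theorem 1, $S(r)$ is therefore the maximum of the concave function
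$$\frac12\sum_i\Big(v_i^T\mu-s_i+\sqrt{v_i^T\Omega v_i-2s_iv_i^T\mu+s_i^2}\Big)$$
over the convex body $\{\Omega\succeq\mu\mu^T,\ \operatorname{tr}\Omega\le r^2\}$. The ellipsoid method computes this maximum to exponentially small error in polynomial time (Grötschel et al., 1988). This is enough, since by (4) the value $\theta(f)$ is at least inverse exponential in a polynomial of the input size. □

For example, $\gamma_1\approx1.25$, $\gamma_{1.5}\approx2.16$ and $\gamma_{1.9}\approx10.08$. These constants replace the factor $m^{p/2}$ of Example 1. Since $R$ has density $t^{-3}e^{-1/(2t^2)}$, the factor for a general admissible $\alpha$ is finite exactly when
$$\sup_{r>0}\ \frac{r^2}{\alpha(r)}\int_r^\infty\frac{\alpha(t)}{t^3}\,dt<\infty .$$

### 5.2 Nonlinear constraints

The *(Gaussian) cotype 2 constant* of a seminorm $|\cdot|$ is the least $D\ge1$ such that
$$\sum_j|y_j|^2\le D^2\,\mathrm E\Big|\sum_jG_jy_j\Big|^2$$
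for all finite lists of vectors. It is at most $D$ if the seminorm lies between a Euclidean seminorm and $D$ times that seminorm.

We say that a convex function $h$ with $h(0)<0$ has *cotype constant at most $D$* if, for every $t\ge0$, the gauge of $\{y\mid h(y)\le t,\ h(-y)\le t\}$ has cotype 2 constant at most $D$.

**Theorem 4.** *Let $\alpha$ be admissible.*

*(a) If all members of $\mathcal F$ are convex with cotype constant at most $D$, then $\kappa(\mathcal F,\alpha)\le20\,c_D(\alpha)$.*

*(b) If $\mathcal F$ consists of the function $h(y)=|y|-1$, where the norm $|\cdot|$ has cotype 2 constant $D$, then*
$$\tfrac12\,c_D(\alpha)\le\kappa(\mathcal F,\alpha)\le20\,c_D(\alpha).$$

*Proof.* (a) Take $\xi_i$ as in Theorem 1, with second moment matrix $\Omega$, and put $Y=\Omega^{1/2}G$. Fix $i$ and $t\ge0$. Let $|\cdot|$ be the gauge of $\{\zeta\mid f_i(\zeta)\le t,\ f_i(-\zeta)\le t\}$. Linear substitutions do not increase the cotype constant.

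Apply the cotype inequality to the atoms of $\xi_i$, multiplied by the square roots of their probabilities. This gives $\mathrm E|\xi_i|^2\le u:=D^2\mathrm E|Y|^2$, and hence
$$\Pr(f_i(\xi_i)>t)\le\min\{1,u\}. \tag{10}$$

Suppose that $u>0$, and put $W=|Y|^2/\mathrm E|Y|^2$. Let $\sigma$ be the Lipschitz constant of $G\mapsto|\Omega^{1/2}G|$. This seminorm dominates the absolute value of a linear form of norm $\sigma$, so $\sigma^2\le\mathrm E|Y|^2$. The Gaussian Poincaré inequality $\operatorname{Var}\phi(G)\le\mathrm E\|\nabla\phi(G)\|^2$ gives $\operatorname{Var}(|Y|^2)\le4\sigma^2\mathrm E|Y|^2$. Therefore $\mathrm EW^2\le5$.

Put $u'=\min\{u,2/5\}$. By the symmetry of $Y$ and the definition of $R$,
$$
\begin{aligned}
\Pr(f_i(DRY)>t)&\ge\tfrac12\Pr(DR|Y|>1)=\tfrac12\mathrm E\big(1-e^{-uW/2}\big)\\
&\ge\frac12\Big(\frac{u'}2-\frac{5u'^2}8\Big)\ge\frac{u'}8\ge\frac{\min\{1,u\}}{20}.
\end{aligned}
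$$
The resulting bound is trivial if $u=0$. Compare it with (10), integrate over $t\ge0$ and sum over $i$. Using (3) conditionally on $R$, we obtain
$$\sum_i\mathrm Eg_i(\xi_i)\le20\,\mathrm EF(DRY)\le20\,\theta(f)\,\mathrm E\alpha(DrR).$$

(b) The upper bound is a case of (a). For the lower bound, choose nonzero $y_1,\dots,y_d$ with $\mathrm E|\sum_jG_jy_j|^2=1$ and $\sum_j|y_j|^2=D_0^2$, where $D_0\le D$ is arbitrarily close to $D$. Let $A$ have columns $y_j$. With $\psi_k$ from (9), the function $F(\zeta)=\psi_k(|A\zeta|)$ is the total violation of an $\mathcal F$-system. By (3), Lemma 1 applies with $\beta=1$.

Consider a term $(|A\zeta|-s)_+$ and put $b=\max\{2s,rD_0\}$. Let $X$ take each of the values $\pm b\,e_j/(r|y_j|)$ with probability $r^2|y_j|^2/(2b^2)$, and the value $0$ otherwise. Then $X$ is standardized, and
$$\mathrm E(r|AX|-s)_+=\frac{(b-s)r^2D_0^2}{b^2}=\int_s^\infty\min\Big\{1,\frac{r^2D_0^2}{4t^2}\Big\}dt\ge\mathrm E\Big(\frac{rD_0R}{\sqrt2}-s\Big)_+ .$$
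The last step uses $\Pr(R>t)\le1/(2t^2)$. Sum over the terms and let $k\to\infty$. Lemma 1 and (2) give
$$\kappa\ge\frac{\mathrm E\alpha(rD_0R/\sqrt2)}{\alpha(r)}\ge\frac{D_0^2}{2D^2}\,\frac{\mathrm E\alpha(DrR)}{\alpha(r)} .$$
Now let $D_0\to D$. □

**Example 2.** Consider the conic quadratic functions $h(y,y_0)=\|y+b\|-y_0-d$ with $\|b\|<d$. For $t\ge0$, each sublevel set is a translated Lorentz cone with the origin in its interior. The linear automorphisms of that cone act transitively on its interior. The symmetrized set is therefore a linear image of $\{\|y\|+|y_0|\le1\}$, and $D\le\sqrt2$ in every dimension.

For an arbitrary convex function of $k$ variables, John's ellipsoid theorem gives $D\le\sqrt k$. □

**Example 3.** Concavity makes a single GRC tractable, but it does not suffice for the joint GRC. Let $h_K(y)=1-K|y-1|$ with $K\ge2$. Its positive part has integral $1/K$ and is supported in $[1/2,3/2]$. On this interval, the density of $tG$ is at most $t^{-1}e^{-1/(8t^2)}$. By (2), this is at most $C\alpha(t)$, with $C$ depending only on $\alpha$.

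Lemma 1 with $X=\pm1$ and $r=1$ gives $\kappa\ge K/(2C\alpha(1))$. By Theorem 2, every constant factor is NP-hard for concave piecewise linear constraints, for every admissible $\alpha$. □

Table 1 collects the results for power distance measures.

| Constraints | Factor $\kappa$ for $\alpha(r)=r^p$, $1\le p<2$ |
|---|---|
| linear | exactly $\gamma_p$ |
| conic quadratic | at most $20\cdot2^{p/2}\gamma_p$ |
| convex in $k$ linear forms | at most $20\,k^{p/2}\gamma_p$ |
| norm with cotype 2 constant $D$ | between $\frac12D^p\gamma_p$ and $20D^p\gamma_p$ |
| concave piecewise linear | $\infty$ |

Table 1: Worst-case factor of the quadratic approximation. In each row, every factor below $\kappa$ is NP-hard.

### 5.3 Relation to GRCs with inner and outer sets

We return to (1) with general uncertainty sets.

**Proposition 1.** *Let $\alpha(r)=r^p$ with $p\in[1,2)$ fixed and rational. In (a)–(c), let $Z_2=\mathbb R^L$.*

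*(a) Let the $f_i$ be convex, and let $Z_1\ni0$ be compact and convex. Then (1) implies*
$$f_i\le0\ \text{ on }Z_1\text{ for all }i,\qquad\theta(f)\le\theta. \tag{11}$$
*Conversely, for $0<\eta<1$, (11) implies (1) with inner set $(1-\eta)Z_1$ and weight $\eta^{1-p}\theta$.*

*(b) Let $Z_1$ be the Euclidean unit ball. For linear constraints that hold on $Z_1$, the least weight can be approximated in polynomial time within every fixed factor above $11^p\gamma_p$.*

*(c) Let $Z_1=[-1,1]^L$ and $p>1$. For linear constraints, approximating the least weight within $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$.*

*(d) Let $Z_1=\{0\}$ and let $Z_2$ be the Euclidean unit ball. For linear constraints, approximating the least weight within any constant is NP-hard. The same holds for $\max_{Z_2}F$.*

*Proof.* (a) The first claim follows from $0\in Z_1$. For the second, write $\zeta=(1-\eta)\zeta'+\Delta$ with $\zeta'\in Z_1$. Convexity gives
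$$F(\zeta)\le\eta F(\Delta/\eta)\le\eta^{1-p}\theta\|\Delta\|^p .$$

(b) Discard the constraints with $v_i=0$ and put $u_i=v_i/\|v_i\|$. Let $\theta'$ be the least weight when $\zeta$ is restricted to the rays through the $u_i$. It is computable to any precision in polynomial time, because $F$ has at most $m+1$ linear pieces on a ray. The true least weight is at least $\max\{\theta',\theta(f)\}$. We show that it is at most $11^p$ times this number, so that Corollary 1 applies.

Let $r=\|\zeta\|$. If $r\ge1.1$, then $F(\zeta)\le\theta(f)r^p\le11^p\theta(f)(r-1)^p$.

Suppose that $1<r<1.1$ and that $\zeta$ violates constraint $i$. Every violated constraint $j$ has $u_j^T\zeta>1$, so the angle between $u_j$ and $\zeta$ is below $\arccos(1/r)$. Hence $u_i^Tu_j\ge2/r^2-1$. With $r'=r^3/(2-r^2)$, we get
$$f_j(r'u_i)\ge r\|v_j\|-s_j\ge f_j(\zeta).$$
Since $r'-1\le7(r-1)$ on this interval, $F(\zeta)\le F(r'u_i)\le7^p\theta'(r-1)^p$.

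(c) Take a graph on $m$ vertices and orient its edges. Let $v_i$ be the signed incidence vector of vertex $i$, extended by one coordinate equal to $m$. Put $s_i=\|v_i\|_1+\delta$, where $\delta>0$ is rational, of polynomial size, and $\delta^{1-p}\ge m^p$. If $I$ spans $e(I)$ edges, then
$$s_I-\|v_I\|_1=\delta|I|+2e(I),\qquad m|I|\le\|v_I\|\le\sqrt2\,m|I| .$$
Divide the ratio in (4) by $m^p\delta^{1-p}$. The result lies between $|I|$ and $2|I|$ if $I$ is independent, and is at most $2$ otherwise. Thus the least weight determines the independence number within a factor 2. That number is NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$ (Zuckerman, 2007).

(d) By (4) and Theorems 2 and 3 for $\alpha(r)=r^2$, the number $\rho=\max_{I\ne\emptyset}\|v_I\|^2/s_I$ is NP-hard to approximate within any constant. Choose a rational $\delta>0$ with $\delta\|v_i\|\le s_i$ for all $i$. Consider the constraints
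$$s_i\zeta_0+\delta v_i^T\zeta-s_i\le0$$
in the parameter $(\zeta_0,\zeta)$. Their largest total violation on the unit ball is
$$\max_I\Big\{\sqrt{s_I^2+\delta^2\|v_I\|^2}-s_I\Big\}\in\big[\delta^2\rho/3,\ \delta^2\rho/2\big].$$
No constraint is violated within radius $1/\sqrt2$. Hence the least weight is within a factor 2 of this maximum. □

## 6 Concluding remarks

For Lipschitz constraints that hold strictly at the nominal value, and admissible functions of the Euclidean distance to that value, quadratic GRCs with matrix weights have a worst-case factor that no polynomial-time method improves unless P = NP. For linear constraints and power distance measures we found this factor exactly.

The results also give a computational reason to globalize. For linear constraints, the largest total violation on a ball is NP-hard to approximate within any constant. Its growth relative to $r^p$ over the whole space, with $1\le p<2$, can be approximated within a constant that depends only on $p$.

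Three questions remain. We have not treated powers $p>2$, for which (3) fails. For conic quadratic constraints we have a dimension-free bound but not the exact factor. Finally, for a general norm the condition $f_i\le q_i$ can itself be intractable, so Theorem 4(b) gives a hardness result without a matching algorithm in that generality.

## A Couplings, normal approximation and a hard matrix

This appendix proves the lemmas used in Theorem 2. The first two give errors that are uniform over all distances from the nominal value.

**Lemma A.1.** *Let $\alpha$ be admissible, and let $g$ be Lipschitz and zero near the origin. There is a constant $C$ such that, for all $r>0$ and $0<\eta\le1$, the conditions $\mathrm E\|Y\|^2\le r^2$ and $\mathrm E\|Y-Y'\|^2\le\eta^2r^2$ imply*
$$|\mathrm Eg(Y)-\mathrm Eg(Y')|\le C\eta\,\alpha(r).$$

*Proof.* Let $g$ have Lipschitz constant $\Lambda$ and vanish on the ball of radius $\rho$. Then
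$$|g(y)-g(y')|\le\Lambda\|y-y'\|\min\{1,(\|y\|+\|y'\|)/\rho\}.$$
The Cauchy–Schwarz inequality bounds the expectation by $\Lambda\eta r\min\{1,3r/\rho\}$. By (2), $\alpha(r)\ge\alpha(1)\min\{r,r^2\}$, which gives the claim. □

**Lemma A.2.** *Let $X$ be standardized in $\mathbb R^d$, with independent copies $X_l$, and let $\eta>0$. There is a constant $K$ with the following property. For all $n$ and all $B_1,\dots,B_n\in\mathbb R^{d\times d}$, the vector $\sum_lB_lX_l$ can be coupled with a centered Gaussian vector $Y$ of the same covariance so that*
$$\mathrm E\Big\|\sum_lB_lX_l-Y\Big\|^2\le\eta^2\sum_l\|B_l\|^2+K\max_l\|B_l\|^2 .$$

*Proof.* Normalize so that $\sum_l\|B_l\|^2=1$. The independent coupling has cost 2. If the claim is false, there is therefore a sequence of lists with $\max_l\|B_l\|\to0$ whose optimal coupling costs exceed $\eta^2$.

Pass to a subsequence along which the covariances converge. By the Lindeberg central limit theorem, the sums and their Gaussian counterparts converge in distribution to the same limit. Their second moments converge to that of the limit as well. These two facts imply convergence in the quadratic Wasserstein distance (Villani, 2009, Theorem 6.9), which is a contradiction. □

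The last lemma uses the PCP theorem in the following form (see Håstad, 2001). There is a constant $\eta_0\in(0,1)$ and a polynomial-time map from Boolean formulas to lists of clauses, each on three distinct variables. If the formula is satisfiable, so is the list. Otherwise, every assignment violates at least a fraction $\eta_0$ of the clauses.

**Lemma A.3.** *For every $\varepsilon>0$ there are an integer $n$ and a polynomial-time algorithm with the following property. Given a formula, the algorithm produces a set $V$ and a rational symmetric matrix $M$, indexed by $V\times\{1,\dots,n\}$, such that $0\preceq M\preceq I$ and:*

*(a) if the formula is satisfiable, then $M\chi=\chi$ for a 0–1 vector $\chi$ with exactly one nonzero entry for each $v\in V$;*

*(b) otherwise, $\sum_v\max_l(Mz)_{v,l}^2\le\varepsilon^2\|z\|^2$ for all $z$.*

*Proof.* Let $V_0$ be the list of $N$ clauses given by the PCP theorem. The labels $l=1,\dots,7$ of a clause are its satisfying assignments.

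For $z=(z_{v,l})$, put $(Tz)_v=\sum_lz_{v,l}$. If variable $j$ occurs in clause $v$, let $z_v(j,b)$ be the sum of $z_{v,l}$ over the labels that give $j$ the value $b$. Let $\bar z(j,b)$ be the average of these sums over the $d_j$ clauses containing $j$. We define quadratic forms, which we identify with their matrices:
$$P(z)=\|Tz\|^2+\frac13\sum_{j,b}\sum_{v\ni j}z_v(j,b)^2,$$
$$Q_0(z)=\frac1N\Big(\sum_v(Tz)_v\Big)^2,\qquad Q_1(z)=\frac13\sum_{j,b}d_j\,\bar z(j,b)^2,\qquad Q=Q_0+Q_1 .$$
The Cauchy–Schwarz inequality gives $0\preceq Q\preceq P$ and $Q_1(z)\le\sum_v\|z_v\|_1^2$.

The matrix $P$ has one $7\times7$ diagonal block per clause and is zero elsewhere. Its diagonal entries equal 2 and all its entries lie in $[0,2]$. Hence $P\preceq14I$, and
$$M_0=I-(P-Q)/14$$
satisfies $0\preceq M_0\preceq I$. The indicator $\chi_0$ of the labels of a satisfying assignment has $P(\chi_0)=Q(\chi_0)$, so $M_0\chi_0=\chi_0$.

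Entrywise, we have
$$|M_0|\le\tfrac67T^TT+\tfrac1{14}Q=H^TH. \tag{12}$$
Here $H$ can be chosen with nonnegative entries, because the middle form is a sum of squares of linear forms with nonnegative coefficients.

Suppose that the formula is unsatisfiable, and put $c=\eta_0^2/288$. We claim that
$$Q(z)\le(2-c)\|Tz\|^2\qquad\text{for all }z\ge0. \tag{13}$$
Normalize $t=Tz$ so that $\|t\|^2=N$, and let $\bar t\in[0,1]$ be the average of its entries. Then $Q_0(z)=N\bar t^{\,2}$ and $Q_1(z)\le N$. This proves (13) if $\bar t\le1-c$.

If $\bar t>1-c$, write $z_v=t_v\pi_v$ with probability vectors $\pi_v$. Give each variable $j$ a random value with distribution $\bar\pi(j,\cdot)$. Independently, draw a uniform clause $v$, a label from $\pi_v$, and a uniform variable of $v$. The label agrees with the assignment on this variable with probability $Q_1(\pi)/N$. Every label of a violated clause disagrees with the assignment on at least one variable, so
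$$Q_1(\pi)\le N(1-\eta_0/3).$$
Also, $Q_1(z-\pi)\le\sum_v(t_v-1)^2=2N(1-\bar t)\le2cN$. Since $\sqrt{Q_1}$ is a seminorm,
$$\sqrt{Q_1(z)/N}\le1-\eta_0/6+\sqrt{2c}=1-\eta_0/12\le1-c .$$
Together with $Q_0(z)\le N$, this proves (13).

It follows that $\|Hz\|^2\le\nu\|Tz\|^2$ for all $z\ge0$, where $\nu=1-c/14$.

Choose a constant $k$ with $\nu^k\le\varepsilon^2$. For any formula, the algorithm outputs
$$V=V_0^k,\qquad n=7^k,\qquad M=M_0^{\otimes k}.$$
Then $0\preceq M\preceq I$, and in the satisfiable case $\chi=\chi_0^{\otimes k}$ proves (a).

In the unsatisfiable case,
$$\|H^{\otimes k}z\|^2\le\nu^k\|T^{\otimes k}z\|^2\qquad\text{for all }z\ge0.$$
To see this, replace the factors $H$ by $T$ one at a time. The other factors preserve nonnegativity, so the inequality for one factor applies to each fiber. By (12), every $z$ therefore satisfies
$$\|Mz\|^2\le z^TMz\le\big\|H^{\otimes k}|z|\big\|^2\le\varepsilon^2\sum_v\|z_v\|_1^2 .$$
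The dual of the norm $(\sum_v\|z_v\|_1^2)^{1/2}$ is $(\sum_v\|z_v\|_\infty^2)^{1/2}$. Since $M$ is symmetric, passing to the adjoint gives (b). □
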